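\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert #1 \Vert}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Why do Auxiliary Feedback Riccati Equations Yield Open-loop Nash Equilibria in Linear Quadratic Games with Decoupled Dynamics?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The open-loop Nash equilibrium (OLNE) and the feedback Nash equilibrium (FBNE) of a linear quadratic (LQ) game obey different Riccati recursions. For finite-horizon games with decoupled dynamics, convex costs, and nonsingular recursions, Chiu, Li, Bhatt, and Mehr showed that the OLNE gains solve the \emph{feedback} Riccati equations of an auxiliary game. From this they derived a sufficient condition for the two equilibria to agree, and a bound on their gap. We give a simpler proof, based on one observation: the residual of the auxiliary equations is a directional derivative of an agent's open-loop cost. A single telescoping sum replaces the two inductions and the Riccati manipulations of the original argument. It also gives the converse, so the auxiliary equations have no other solution. The alignment condition follows at once, and the gap bound follows, under the original smallness condition, from standard norm estimates that we write out in full.
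\end{abstract}

\section{Introduction}
\label{sec:intro}

The outcome of a dynamic game depends on what its agents observe \cite{basar}. Under \textit{feedback} information, an agent who deviates changes the state, and the others react. Under \textit{open-loop} information, the others keep their controls fixed. That these reactions generally separate the two equilibria has been known since the work of Starr and Ho \cite{starr}.

More recent comparisons treat infinite-horizon LQ games \cite{monti}, local equilibria of zero-sum games \cite{gupta}, and receding horizon LQ games \cite{salizzoni}. The work closest to ours is that of Chiu, Li, Bhatt, and Mehr \cite{chiu}. To a finite-horizon LQ game $\G$ with decoupled dynamics, they attach an \textit{auxiliary game} $\tilde\G$, in which each agent keeps only its own block row of its state cost matrix. Under convexity and invertibility assumptions, they show that the open-loop Nash equilibrium (OLNE) of $\G$ solves the feedback Riccati equations of $\tilde\G$ \cite[Lemma~3]{chiu}. Their two theorems, which compare the OLNE with the feedback Nash equilibrium (FBNE), rest on this identification.

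Their proof, the only earlier one known to us, passes through the open-loop Riccati recursion of $\tilde\G$. One backward induction matches block rows of that recursion with those for $\G$, and a second shows that the remaining rows vanish \cite[Lemma~1 and Remark~4]{chiu}. A series of matrix substitutions then converts it into the feedback recursion \cite[Lemma~2]{chiu}. This leaves a question: \textit{What do the feedback equations of $\tilde\G$ express about the original game?}

We show that they are its open-loop first-order conditions, tested along particular directions. Apply an impulse to agent $i$'s control and let it propagate through the closed loop. Because the dynamics are decoupled, agent $i$'s share of the response is a deviation that agent $i$ can carry out alone. The auxiliary cost selects exactly this share, and the auxiliary recursion adds up its first-order effect on agent $i$'s cost. The proof therefore needs no open-loop recursion for $\tilde\G$, and it never compares two Riccati recursions.

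The auxiliary game, the identification, the alignment condition, and the form of the gap bound are due to \cite{chiu}. Our contribution is the proof of the identification, together with its converse. The tools are classical. Variations generated by a feedback law are used in trajectory optimization \cite{hauser}, and Riccati residuals appear as cost derivatives, taken with respect to feedback gains, in policy gradient formulas \cite{fazel,hambly}. The only results that we quote are the textbook formulas for the two equilibria, which \cite{chiu} also takes as given.

Section \ref{sec:prelim} recalls these formulas. Section \ref{sec:align} proves the identification and the alignment condition, and Section \ref{sec:gap} proves the gap bound.

\textit{Notation}: We write $[n] := \{1,\dots,n\}$. The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. Superscripts index agents. For states, controls, and gains, dropping the superscript means stacking over agents; for instance, $K_t$ has block rows $K_t^1,\dots,K_t^N$.

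\section{Preliminaries}
\label{sec:prelim}

\subsection{Linear Quadratic Games}

Throughout, $\G = (A^i,B^i,Q^i,R^i : i\in[N])$ is a game with $N$ agents and $T$ stages, in the setting of \cite{chiu}. Agent $i$ has state $x_t^i\in\R^{n_i}$, control $u_t^i\in\R^{m_i}$, and dynamics $x_{t+1}^i = A^i x_t^i + B^i u_t^i$. The stacked state $x_t\in\R^n$ and control $u_t\in\R^m$ thus obey
\begin{equation}\label{eq:dyn}
x_{t+1} = A x_t + B u_t,
\end{equation}
where $A := \operatorname{diag}\{A^1,\dots,A^N\}$ and $B := \operatorname{diag}\{B^1,\dots,B^N\}$. Let $\hat B^i$ be the $i$-th block column of $B$, and let $E^i\in\R^{n\times n}$ be the orthogonal projection onto agent $i$'s state coordinates. Since $A$ and $B$ are block diagonal,
\begin{equation}\label{eq:dec}
E^i(Ay + Bv) = A E^i y + \hat B^i v^i
\end{equation}
for all $y\in\R^n$ and $v\in\R^m$.

For $\tau\in[T]$ and $\xi\in\R^n$, let $\G(\tau,\xi)$ be the game started at time $\tau$ from $x_\tau=\xi$. In it, the control sequence $u=(u_\tau,\dots,u_T)$ costs agent $i$
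\begin{equation}\label{eq:cost}
J^i(u) := \sum_{s=\tau}^T \big[ u_s^{i\top} R^i u_s^i + x_{s+1}^\top Q^i x_{s+1} \big].
\end{equation}
The full game is the case $\tau=1$. We always assume that $Q^i$ is symmetric positive semidefinite and that $R^i$ is symmetric positive definite.

\subsection{Feedback Nash Equilibria (FBNE)}

A tuple of state feedback laws is an FBNE if, in every $\G(\tau,\xi)$, no agent benefits from changing only its own laws. The \textit{feedback Riccati equations} of $\G$ are, for $i\in[N]$ and $t\in[T]$,
\begin{align}
Z_{T+1}^i &= Q^i, \qquad F_t = A - BK_t, \label{eq:F}\\
Z_t^i &= Q^i + F_t^\top Z_{t+1}^i F_t + K_t^{i\top} R^i K_t^i, \label{eq:Z}\\
R^i K_t^i &= \hat B^{i\top} Z_{t+1}^i F_t. \label{eq:K}
\end{align}
Any choice of gains $K_t$ determines $F_t$ and $Z_t^i$ through \eqref{eq:F}--\eqref{eq:Z}, so \eqref{eq:K} is the only constraint on the gains. Stacked over $i$, it reads $P_tK_t=S_t$, where
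\begin{equation}\label{eq:PS}
P_t := R + B^\top W_{t+1} B, \qquad S_t := B^\top W_{t+1} A,
\end{equation}
with $R:=\operatorname{diag}\{R^1,\dots,R^N\}$ and $W_{t+1}:=\sum_i E^i Z_{t+1}^i$.

\begin{proposition}[{\cite[Cor.~6.1]{basar}}]\label{prop:fb}
If $P_t$ is invertible for every $t\in[T]$, then $\G$ has the unique FBNE $u_t=-K_tx_t$, with trajectory $x_{t+1}=F_tx_t$.
\end{proposition}

\subsection{Open-Loop Nash Equilibria (OLNE)}

A control sequence $u$ is an OLNE of $\G(\tau,\xi)$ if each $u^i=(u_\tau^i,\dots,u_T^i)$ minimizes $J^i$ with the other agents' sequences held fixed. As $J^i$ is a convex quadratic, this is equivalent to
\begin{equation}\label{eq:foc}
\nabla_{u^i}J^i(u)=0, \quad \forall\, i\in[N].
\end{equation}
The open-loop Riccati recursion starts from $M_{T+1}^i=Q^i$ and sets, for $t=T,\dots,1$,
\begin{align*}
\Lambda_t &= I + \textstyle\sum_{j} \hat B^j (R^j)^{-1} \hat B^{j\top} M_{t+1}^j,\\
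L_t^i &= (R^i)^{-1}\hat B^{i\top} M_{t+1}^i \Lambda_t^{-1} A,\\
M_t^i &= Q^i + A^\top M_{t+1}^i \Lambda_t^{-1} A.
\end{align*}

\begin{proposition}[{\cite[Thm.~6.2]{basar}}]\label{prop:ol}
If $\Lambda_t$ is invertible for every $t\in[T]$, then each $\G(\tau,\xi)$ has a unique OLNE. It is generated by $u_t=-L_tx_t$, and $A-BL_t=\Lambda_t^{-1}A$.
\end{proposition}

Here the cited theorem is applied on the horizon $\{\tau,\dots,T\}$. The same gains serve for every $(\tau,\xi)$ because the recursion runs backward from $T$. Prop.~\ref{prop:ol} holds for coupled dynamics as well, and involves neither the feedback equations nor the auxiliary game.

\section{Conditions for Alignment of the FBNE and OLNE}
\label{sec:align}

\subsection{Auxiliary Game}

\begin{definition}[\textbf{Auxiliary LQ Game} \cite{chiu}]
The auxiliary game of $\G$ is $\tilde\G := (A^i,B^i,\tilde Q^i,R^i : i\in[N])$, where $\tilde Q^i := E^iQ^i$.
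\end{definition}

The matrix $\tilde Q^i$ need not be symmetric, and $\tilde\G$ serves only as data for \eqref{eq:F}--\eqref{eq:PS}. We mark with a tilde the matrices in those equations when $\tilde Q^i$ replaces $Q^i$.

\subsection{Auxiliary Riccati Equations as First-Order Conditions}

The following lemma carries the whole argument. It needs no invertibility assumption on $P_t$, $\tilde P_t$, or $\Lambda_t$.

\begin{lemma}\label{lem:main}
Gains $(\tilde K_t : t\in[T])$ solve the feedback Riccati equations of $\tilde\G$ if and only if the law $u_t=-\tilde K_tx_t$ generates an OLNE of $\G(\tau,\xi)$ for every $\tau\in[T]$ and $\xi\in\R^n$.
\end{lemma}

\begin{proof}
Take arbitrary gains $\tilde K_t$, and define $\tilde F_t$ and $\tilde Z_t^i$ by \eqref{eq:F}--\eqref{eq:Z} for $\tilde\G$. Fix an agent $i$, and let $(x,u)$ be the trajectory that these gains generate from $x_\tau=\xi$.

Given $t\in\{\tau,\dots,T\}$ and $a\in\R^{m_i}$, let $(y,v)$ be the closed-loop response to the impulse $a$ at time $t$. That is, $y_\tau=0$ and $y_{s+1}=Ay_s+Bv_s$, where
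\[
v_s=\begin{cases}
0, & s<t,\\
(0,\dots,a,\dots,0), \text{ with $a$ in block $i$}, & s=t,\\
-\tilde K_sy_s, & s>t.
\end{cases}
\]
By \eqref{eq:dec}, if agent $i$ \emph{alone} adds the sequence $v^i$ to its controls, then each state $x_s$ changes by $E^iy_s$. Since $(E^iy_s)^\top Q^i=y_s^\top\tilde Q^i$, differentiating \eqref{eq:cost} in this direction gives
\[
\tfrac12\big\langle \nabla_{u^i}J^i(u),v^i\big\rangle
=\sum_{s=t}^T\big[v_s^{i\top}R^iu_s^i+y_{s+1}^\top\tilde Q^ix_{s+1}\big].
\]
For $t<s\le T$, both trajectories follow the gain $\tilde K_s$. Placing \eqref{eq:Z} between $y_s^\top$ and $x_s$ therefore yields
\[
y_s^\top\tilde Q^ix_s+v_s^{i\top}R^iu_s^i
= y_s^\top\tilde Z_s^ix_s-y_{s+1}^\top\tilde Z_{s+1}^ix_{s+1}.
\]
As $\tilde Z_{T+1}^i=\tilde Q^i$ and $y_{t+1}=\hat B^ia$, the sum telescopes to
\begin{align}
\tfrac12\big\langle \nabla_{u^i}J^i(u),v^i\big\rangle
&=a^\top R^iu_t^i+y_{t+1}^\top\tilde Z_{t+1}^ix_{t+1} \nonumber\\
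&=a^\top\big(\hat B^{i\top}\tilde Z_{t+1}^i\tilde F_t-R^i\tilde K_t^i\big)x_t. \label{eq:key}
\end{align}
The matrix in parentheses is the residual of \eqref{eq:K} for $\tilde\G$.

If the gains generate an OLNE of every $\G(\tau,\xi)$, the left side of \eqref{eq:key} is always zero. Taking $\tau=t$ makes both $a$ and $x_t=\xi$ arbitrary, so the residual vanishes.

Conversely, if all residuals vanish, then $\nabla_{u^i}J^i(u)$ is orthogonal to every direction $v^i$ constructed above. These directions have the triangular form $(0,\dots,0,a,*,\dots,*)$, with arbitrary $a$ in an arbitrary position $t$. They therefore span agent $i$'s space of control sequences, and \eqref{eq:foc} holds.
\end{proof}

Part (a) of the next theorem contains \cite[Lemma~3]{chiu} and adds uniqueness. Part (b) is \cite[Thm.~1]{chiu}.

\begin{theorem}\label{thm:align}
Suppose that $\Lambda_t$ is invertible for all $t\in[T]$.
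\begin{enumerate}
\item[(a)] The feedback Riccati equations of $\tilde\G$ have exactly one solution. It satisfies $\tilde K_t=L_t$ and $\tilde F_t=\Lambda_t^{-1}A$ for all $t$.
\item[(b)] If, in addition, $P_t$ is invertible and $\tilde K_t=K_t$ for all $t$, then $F_t=\Lambda_t^{-1}A$ for all $t$, and every initial state gives the same trajectory under the FBNE and the OLNE of $\G$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Prop.~\ref{prop:ol} and Lemma~\ref{lem:main}, the gains $L_t$ are a solution, with closed-loop matrices $\Lambda_t^{-1}A$. If $(\tilde K_t)$ is any solution, then by Lemma~\ref{lem:main}, $-\tilde K_\tau\xi$ is the first control of the unique OLNE of $\G(\tau,\xi)$. Hence $\tilde K_\tau\xi=L_\tau\xi$ for all $\tau$ and $\xi$, which proves (a). In (b), $F_t=A-B\tilde K_t=\Lambda_t^{-1}A$, so the trajectories in Props.~\ref{prop:fb} and \ref{prop:ol} agree.
\end{proof}

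\section{Bounding the FBNE-to-OLNE Gap}
\label{sec:gap}

By Thm.~\ref{thm:align}, the gains $L_t$ and $K_t$ solve the same equations with different state costs. What remains is the standard perturbation argument for linear systems \cite[Sec.~2.2]{demmel}. This is the route indicated in \cite[Prop.~3]{chiu}, where the details are omitted, and we supply them here. Set
\begin{gather*}
\epsilon:=\max_{i\in[N]}\norm{\tilde Q^i-Q^i},\\
\delta K_t:=\norm{L_t-K_t},\qquad \delta Z_t^i:=\norm{\tilde Z_t^i-Z_t^i},\\
\delta P_t:=\norm{\tilde P_t-P_t},\qquad \delta S_t:=\norm{\tilde S_t-S_t}.
\end{gather*}

\begin{theorem}\label{thm:gap}
Suppose that $P_t$ and $\Lambda_t$ are invertible for all $t\in[T]$. Then $\max_i\delta Z_{T+1}^i=\epsilon$, and for all $t\in[T]$ and $i\in[N]$,
\begin{align}
\delta P_t&\le\sqrt N\,\norm{B}^2\max_{j}\delta Z_{t+1}^j,\label{eq:dP}\\
\delta S_t&\le\sqrt N\,\norm{A}\,\norm{B}\max_{j}\delta Z_{t+1}^j,\label{eq:dS}\\
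\delta Z_t^i&\le\epsilon+\norm{F_t}^2\,\delta Z_{t+1}^i\nonumber\\
&\quad+\norm{B}\big(\norm{Z_{t+1}^i}+\delta Z_{t+1}^i\big)\nonumber\\
&\qquad\quad\cdot\big(2\norm{F_t}+\norm{B}\,\delta K_t\big)\,\delta K_t\nonumber\\
&\quad+\norm{R^i}\big(2\norm{K_t^i}+\delta K_t\big)\,\delta K_t.\label{eq:dZ}
\end{align}
Moreover, at every $t$ with $\norm{P_t^{-1}}\,\delta P_t<1$,
\begin{equation}\label{eq:dK}
\norm{L_t-K_t}\le\frac{\norm{P_t^{-1}}\big(\norm{K_t}\,\delta P_t+\delta S_t\big)}{1-\norm{P_t^{-1}}\,\delta P_t}.
\end{equation}
\end{theorem}

\begin{proof}
The terminal value follows from \eqref{eq:F}. The projections $E^j$ have mutually orthogonal ranges, so for any unit vector $z$,
\begin{align*}
\norm{(\tilde W_{t+1}-W_{t+1})z}^2
&=\textstyle\sum_j\norm{E^j(\tilde Z_{t+1}^j-Z_{t+1}^j)z}^2\\
&\le N\max_j\,(\delta Z_{t+1}^j)^2.
\end{align*}
With \eqref{eq:PS}, this gives \eqref{eq:dP} and \eqref{eq:dS}.

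By Thm.~\ref{thm:align}, $\tilde P_tL_t=\tilde S_t$. Subtracting $P_tK_t=S_t$ gives
\[
P_t(L_t-K_t)=(\tilde S_t-S_t)-(\tilde P_t-P_t)L_t.
\]
Hence $\delta K_t\le\norm{P_t^{-1}}\big(\delta S_t+\delta P_t(\norm{K_t}+\delta K_t)\big)$, which rearranges to \eqref{eq:dK}.

Finally, subtracting the two versions of \eqref{eq:Z} gives
\begin{align*}
\tilde Z_t^i-Z_t^i&=(\tilde Q^i-Q^i)+F_t^\top(\tilde Z_{t+1}^i-Z_{t+1}^i)F_t\\
&\quad+\big[\tilde F_t^\top\tilde Z_{t+1}^i\tilde F_t-F_t^\top\tilde Z_{t+1}^iF_t\big]\\
&\quad+\big[L_t^{i\top}R^iL_t^i-K_t^{i\top}R^iK_t^i\big].
\end{align*}
Each square bracket has the form
\[
Y^\top HY-X^\top HX=(Y-X)^\top HY+X^\top H(Y-X),
\]
whose norm is at most $\norm{H}\,(2\norm{X}+\norm{Y-X})\,\norm{Y-X}$. Inserting $\norm{\tilde F_t-F_t}\le\norm{B}\,\delta K_t$, $\norm{L_t^i-K_t^i}\le\delta K_t$, and $\norm{\tilde Z_{t+1}^i}\le\norm{Z_{t+1}^i}+\delta Z_{t+1}^i$ proves \eqref{eq:dZ}.
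\end{proof}

\begin{remark}
Thm.~\ref{thm:gap} implies \cite[Thm.~2]{chiu}. The bounds \eqref{eq:dP}, \eqref{eq:dS}, and \eqref{eq:dK} are the same as there. The counterpart of \eqref{eq:dZ} in \cite{chiu} is slightly weaker, with $(\norm{K_t^i}^2+1)\epsilon$ in place of $\epsilon$ and $\norm{R^i}+\epsilon$ in place of $\norm{R^i}$. The initialization written there as $\delta Z_{T+1}^i=\epsilon$ is to be read as an upper bound for each $i$. The condition $\norm{P_t^{-1}}\,\delta P_t<1$ is the hypothesis of \cite[Prop.~3]{chiu}. It is not repeated in the statement of \cite[Thm.~2]{chiu}, but is needed there too, since the denominator is otherwise not positive.
\end{remark}

\section{Conclusion}

In a finite-horizon LQ game with decoupled dynamics and convex costs, the feedback Riccati equations of the auxiliary game say that every agent's open-loop cost is stationary in its own controls, from every starting time and state. This is the content of the identity \eqref{eq:key}. When the open-loop recursion is nonsingular, the OLNE gains are therefore the unique solution of those equations. The alignment condition and the gap bound of Chiu, Li, Bhatt, and Mehr then follow under their original hypotheses.

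\end{document}
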